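# Semi-Federated Learning with Many Weak Devices: A Correlation Threshold for the Optimality of Linear Superposition

Claude

*Autonomous unpublished manuscript*

***Abstract*—In semi-federated learning (SemiFL), each device adds an uncoded gradient to a codeword carrying training samples. This paper asks how much any other uplink code can gain. We consider $K$ devices with Gaussian gradients of pairwise correlation $r$, independent sample messages, a known channel without feedback, and bounded total received energy per gradient entry. If $K\to\infty$ and $r\sqrt K\to0$, every achievable tuple of sample rates and aggregation error is matched, up to a vanishing loss, by linear superposition with precoding across slots and joint decoding. This holds for all channel vectors, antenna numbers and bandwidths. For a symmetric single-antenna system at matched bandwidth, we obtain the limiting trade-off explicitly when the total signal-to-noise ratio (SNR) is at least four times the normalized error. It can lie below the cut-set bound by an arbitrarily large factor. The same system shows that the order $K^{-1/2}$ is sharp: quadratic encoders beat every linear design at some operating point once $r\sqrt K\to\infty$.**

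***Index Terms*—Semi-federated learning, over-the-air computation, joint source-channel coding, converse bound.**

## I. Introduction

Semi-federated learning (SemiFL), proposed by Zheng *et al.* [1], [2], lets devices send gradients and raw samples to a base station (BS) in the same slots. The BS decodes the samples with the gradients treated as noise, subtracts them, and estimates the gradient sum. The transceiver of [1] is optimized within this architecture, using formulas that treat the gradient signals as uncorrelated. However, local gradients estimate a common vector. Once aligned for aggregation, $K$ gradients with correlation $r$ arrive with $1+(K-1)r$ times their summed power. Each device knows its own part of this interference, so one may hope to remove it by dirty-paper [3] or lattice [4] coding.

Existing converse results do not settle this question. The author of [5] proves that uncoded transmission is optimal in a symmetric Gaussian sensor network at matched bandwidth. The authors of [6] prove a low-SNR counterpart for two correlated sources. Neither model has messages. Trade-offs between a message rate and a Gaussian distortion are found in [7], [8] for a single transmitter. Closest to our setting, the authors of [9] study simultaneous computation and communication with separate analog and digital transmitters and bounded worst-case inputs. Their converse is of cut-set type and does not meet their inner bound in general. Gradient correlation is modeled in [10] for the design of linear transceivers.

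In this paper, we compare superposition with all codes when many devices share a bounded total received energy, the gradients are Gaussian, and there is no feedback. We make three contributions.

- We prove that linear superposition, with general precoders and joint decoding, asymptotically attains the whole rate-distortion region when $r=o(K^{-1/2})$. The main tool is a dimension-free identity for conditional means given a noisy sum of nonlinear signals.
- We evaluate the limit for a symmetric single-antenna system at matched bandwidth. If $K^{-1}\ll r\ll K^{-1/2}$, the best total sample rate at SNR $\rho$ and small error $D$ is $\kappa\sqrt{\rho D}$, with $\kappa\approx0.402$. The cut-set bound allows $\frac12\ln(1+\rho)$.
- We show in that system that the threshold has the right order. Quadratic encoders give a strict gain at some operating point when $r\gg K^{-1/2}$. Cubic encoders achieve a rate of order $D^{1/3}$ when $r\gg K^{-1/3}$.

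## II. System Model

We consider one communication round with an $N_r$-antenna BS and single-antenna devices indexed by $\mathcal K=\{1,\dots,K\}$. Gradients have $Q$ entries, and the round has $bQ$ slots, where $b>0$. The model of [1] has $b=1$. In slot $q$, the BS receives $\sum_k\mathbf h_kx_{k,q}+\mathbf n_q$, with independent noise $\mathbf n_q\sim\mathcal{CN}(0,\sigma^2\mathbf I)$. The channels $\mathbf h_k$ are fixed and known to all.

Stacking real and imaginary parts and normalizing the noise gives

$$\mathbf y=\sum\nolimits_k\mathbf H_k\mathbf x_k+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,\mathbf I).\tag{1}$$

The average power constraints are $\mathbb E\|\mathbf x_k\|^2\le bQP_k$. Hence

$$\sum\nolimits_k\mathbb E\|\mathbf H_k\mathbf x_k\|^2\le\rho Q,\qquad \rho=\frac{2b}{\sigma^2}\sum\nolimits_kP_k\|\mathbf h_k\|^2.\tag{2}$$

**Assumption 1** (Gaussian gradients)**.** *The normalized gradients are $\mathbf g_k=\sqrt r\,\mathbf s+\sqrt{1-r}\,\mathbf g_k'$, where $0\le r\le1$ and $\mathbf s,\mathbf g_1',\dots,\mathbf g_K'$ are independent $\mathcal N(0,\mathbf I_Q)$ vectors.*

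**Assumption 2** (Independent samples)**.** *The samples of device $k$ form a message $M_k$, uniform on $\lceil e^{QR_k}\rceil$ values. The messages, the collection of gradients, and the noise are mutually independent.*

The BS wants $M=(M_1,\dots,M_K)$ and the normalized sum

$$\mathbf g=\frac1{\sqrt{KG}}\sum\nolimits_k\mathbf g_k\sim\mathcal N(0,\mathbf I_Q),\qquad G=1+(K-1)r.\tag{3}$$

We call $G$ the coherent gain. A code consists of arbitrary measurable encoders $\mathbf x_k(\mathbf g_k,M_k)$ and a decoder $\mathbf y\mapsto(\hat M,\hat{\mathbf g})$. A tuple $(\{R_k\},D)$ is *achievable* if some sequence of codes with $Q\to\infty$ has $\Pr(\hat M\ne M)\to0$ and $\limsup\mathbb E\|\mathbf g-\hat{\mathbf g}\|^2/Q\le D$. Rates are in nats per gradient entry.

A *linear superposition* (LS) design consists of a block size $Q$ and signals

$$\mathbf x_k=\mathbf F_k\mathbf g_k+\mathbf c_k,\qquad\|\mathbf F_k\|_F^2+\operatorname{tr}\boldsymbol\Sigma_k\le bQP_k,\tag{4}$$

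where $\mathbf c_k$ is a block of a Gaussian codeword with covariance $\boldsymbol\Sigma_k$. The BS decodes jointly over many blocks, subtracts the codewords, and estimates $\mathbf g$ linearly.

Let $\boldsymbol\lambda=\sum_k\mathbf H_k\mathbf F_k\mathbf g_k$, $\mathbf C=\operatorname{Cov}(\boldsymbol\lambda)$ and $\mathbf C_{\mathcal A}=\mathbf C+\sum_{k\in\mathcal A}\mathbf H_k\boldsymbol\Sigma_k\mathbf H_k^{\mathrm T}$. By the Gaussian multiple-access coding theorem, the design achieves the tuples with

$$\sum_{k\in\mathcal A}R_k\le f(\mathcal A):=\frac1{2Q}\ln\frac{\det(\mathbf I+\mathbf C_{\mathcal A})}{\det(\mathbf I+\mathbf C)},\ \ \forall\mathcal A\subseteq\mathcal K,\qquad D\ge\frac{\operatorname{mmse}(\mathbf g\mid\boldsymbol\lambda+\mathbf z)}Q.\tag{5}$$

Here mmse is the minimum expected squared Euclidean error. We call these tuples *LS-achievable*. The transmitter of [1] is the special case with the same coefficients in every slot.

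## III. Converse and Limiting Trade-off

### A. Converse for Arbitrary Codes

**Theorem 1** (Reduction to linear superposition)**.** *Let Assumptions 1 and 2 hold, and let $\theta=G/\sqrt K\le1/2$. For every achievable $(\{R_k\},D)$, there is an LS-achievable $(\{R_k'\},D')$ with $0\le R_k'\le R_k$ and*

$$\sum\nolimits_k(R_k-R_k')\le(1+\rho)\,\theta^{1/8}\Big(3+2\ln\frac1\theta\Big),\qquad D'\le D+26(1+\rho)\,\theta^{1/4}.\tag{6}$$

*Proof:* See Appendix A. □

Since $\theta\le K^{-1/2}+r\sqrt K$, both losses vanish when $K\to\infty$, $\rho$ is bounded and $r\sqrt K\to0$. The channels, the number of antennas and the bandwidth enter only through $\rho$. The condition covers the uncorrelated model of [1]. It also lets $Kr/(1-r)$, the SNR of the averaged gradient as an estimate of $\mathbf s$, grow at any rate $o(\sqrt K)$.

### B. Limiting Trade-off

**Assumption 3** (Symmetric matched system)**.** *We have $N_r=1$, the products $P_k|h_k|^2$ are equal, and $b=1/2$, so there is one real channel dimension per gradient entry.*

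Let $R_K(D)$ and $R_K^{\mathrm{LS}}(D)$ be the suprema of $\sum_kR_k$ over achievable and LS-achievable tuples with error $D$. For $G\in[1,\infty]$, define

$$\varphi_G(u)=\tfrac12\ln\left(1-1/G+u^2\right),\qquad u\ge G^{-1/2},\tag{7}$$

and let $\bar\varphi_G$ be its least concave majorant.

**Theorem 2** (Limiting sample rate)**.** *Let Assumptions 1–3 hold. Fix $\rho>0$ and $0<D\le\min\{1,\rho/4\}$. Let $K\to\infty$ with $G\to G_0\in[1,\infty]$, where $D>1/(1+G_0\rho)$. Then*

$$R_K^{\mathrm{LS}}(D)\to\bar\varphi_{G_0}\Big(\sqrt{(\rho+1/G_0)D}\Big).\tag{8}$$

*If also $r\sqrt K\to0$, then $R_K(D)$ has the same limit.*

*Proof:* See Appendix B. □

A constant power split attains (8) with $\varphi_{G_0}$ in place of $\bar\varphi_{G_0}$. The two functions coincide when $G_0\le2$. For $G_0=\infty$, the limit is

$$\begin{cases}\kappa\sqrt{\rho D},&\rho D\le u_*^2,\\ \frac12\ln(1+\rho D),&\rho D\ge u_*^2,\end{cases}\tag{9}$$

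where $\kappa=\max_{u>0}\frac{\ln(1+u^2)}{2u}\approx0.40237$, attained at $u_*$ with $u_*^2\approx3.92$.

For comparison, the cut-set argument with the maximal-correlation bound on received power, as used in [5], [6], gives

$$R_K(D)\le\min\left\{\tfrac12\ln(1+\rho),\ \tfrac12\ln\big((1+G\rho)D\big)\right\}.\tag{10}$$

As $G\to\infty$, this bound charges nothing for aggregation. By (9), the true limiting rate tends to zero with $D$ when $K^{-1}\ll r\ll K^{-1/2}$.

## IV. Nonlinear Encoders Above the Threshold

If every device sends the same degree-$j$ Hermite polynomial of its gradient, the coherent part of the sum has $Kr^j$ times the total energy spent. When $Kr^2\to\infty$, quadratic functions of $\mathbf s$ can therefore be delivered at vanishing cost. This observation leads to two constructions.

**Theorem 3** (Sharpness of the threshold)**.** *Let Assumptions 1–3 hold, with $\rho$ fixed and $K\to\infty$.*

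*(a) If $r\sqrt K\to\infty$, then at $\rho=2$ and $D=0.49$,*

$$\liminf R_K(D)\ge\tfrac14\ln5>0.402,\qquad\lim R_K^{\mathrm{LS}}(D)<0.399.$$

*(b) If $rK^{1/3}\to\infty$, then for every $\rho>0$ there are $c,D_0>0$ such that, for $0<D\le D_0$,*

$$\liminf R_K(D)\ge cD^{1/3},\qquad\lim R_K^{\mathrm{LS}}(D)=\kappa\sqrt{\rho D}.$$

*Proof:* See Appendix C. □

The gain in (a) is small, but it shows that no bound with vanishing losses can replace (6) when $r\sqrt K\to\infty$. In (b), the ratio of the two rates is unbounded as $D\to0$.

## V. Numerical Results

Table I evaluates the formulas under Assumption 3. A constant split spends total power $(1/D-1)/G$ on gradients. The third row is the joint-decoding rate one would predict by counting only this power as interference, as in [1, Eq. (6)].

**Table I.** Total sample rate for $\rho=10$ and $D=0.1$, as $K\to\infty$ with $r\sqrt K\to0$.

| $G_0$ | 1 | 2 | 10 | $\infty$ |
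|---|---|---|---|---|
| Constant power split | 0.048 | 0.219 | 0.324 | 0.347 |
| Optimum over all codes, (8) | 0.048 | 0.219 | 0.334 | 0.402 |
| Prediction with summed powers | 0.048 | 0.347 | 0.878 | 1.199 |
| Cut-set bound, (10) | 0.048 | 0.371 | 1.156 | 1.199 |

The constant split is close to the optimum in every column. In the columns with $G_0>1$, no code reaches the rate predicted by summing powers.

## VI. Conclusion

For Gaussian gradients, bounded total received energy and no feedback, linear superposition is asymptotically optimal for the SemiFL uplink when $r=o(K^{-1/2})$. This order cannot be increased. The result is asymptotic: the losses in (6) decay slowly and are not informative for the ten devices simulated in [1]. The critical window $r=\Theta(K^{-1/2})$ and the case of fixed power per device are not resolved here.

## Appendix A: Proof of Theorem 1

For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms. We use two standard facts.

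*Mehler's formula* [11]. If $a,a'$ are jointly standard Gaussian with correlation $c$, the Hermite polynomials satisfy $\mathbb E[\mathrm{He}_j(a')\mid a]=c^j\mathrm{He}_j(a)$.

*The I-MMSE identity* [12]. If $\mathbf v$ is square-integrable and the standard Gaussian $\mathbf z$ is independent of $(\mathbf v,\mathcal S)$, then

$$-\frac{d}{dt}I(\mathbf v;\mathbf v+\sqrt t\,\mathbf z\mid\mathcal S)=\frac{\operatorname{mmse}(\mathbf z\mid\mathbf v+\sqrt t\,\mathbf z,\mathcal S)}{2t}.\tag{11}$$

### A. An Identity for Conditional Means

The following lemma is the main step. Its proof borrows the idea of an auxiliary Gaussian observation from stochastic localization [13], and orthogonal projection over summands from entropic central limit theory [14].

**Lemma 1.** *Let $2r\le K^{-1/2}$. Let $\mathbf y=\sum_k\mathbf v_k+\mathbf z$ in any dimension, where $\mathbf z$ is independent standard Gaussian noise, $\mathbf v_k$ is a centered function of $(\mathbf g_k,M_k)$, and $\sum_k\mathbb E\|\mathbf v_k\|^2\le\mathcal E$. Let $\boldsymbol\zeta$ be a linear function of $(\mathbf g_1,\dots,\mathbf g_K,\mathbf z)$ with $\|\operatorname{Cov}(\boldsymbol\zeta,\mathbf g_k)\|\le\beta$ for all $k$. Then*

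$$\mathbb E[\boldsymbol\zeta\mid\mathbf y,M]=\mathbb E\big[(\operatorname{Cov}(\boldsymbol\zeta,\mathbf y)-\boldsymbol\Delta)\mathbf z+\mathbf e\mid\mathbf y,M\big]\tag{12}$$

*for a deterministic matrix $\boldsymbol\Delta$ and a random vector $\mathbf e$ uncorrelated with $\mathbf z$, where*

$$\|\boldsymbol\Delta\|_*\le\sqrt2\,\beta K^{1/4}\mathcal E,\qquad\mathbb E\|\mathbf e\|^2\le4\beta^2\sqrt K\,\mathcal E.$$

*Proof:* Put $L=\sqrt K$. We may realize the gradients as $\mathbf g_k=(\mathbf s_k+\mathbf w_k)/\sqrt2$ and introduce noises $\mathbf z_k$, where

$$\mathbf s_k=\sqrt{2r}\,\mathbf s+\sqrt{1-2r}\,\mathbf s_k',\qquad\mathbf z_k=\mathbf z/\sqrt L+\sqrt{1-1/L}\,\mathbf z_k'.$$

The vectors $\mathbf s,\mathbf z,\mathbf s_k',\mathbf z_k',\mathbf w_k$ are independent standard Gaussians, independent of $M$. Define

$$\mathbf o_k=\mathbf v_k+\mathbf z_k/\sqrt L,\qquad\mathbf m_k=\mathbb E[\mathbf w_k\mid\mathbf s_k,M_k,\mathbf o_k].$$

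A distribution with mean $\mathbf m$ has relative entropy at least $\|\mathbf m\|^2/2$ from $\mathcal N(0,\mathbf I)$. Also, a Gaussian channel carries at most half its energy-to-noise ratio in nats. Thus

$$\mathbb E\|\mathbf m_k\|^2\le2I(\mathbf w_k;\mathbf o_k\mid\mathbf s_k,M_k)\le L\,\mathbb E\|\mathbf v_k\|^2.\tag{13}$$

We have $\mathbf y-\mathbf o_k=\sum_{j\ne k}\mathbf v_j+(\mathbf z-\mathbf z_k/\sqrt L)$, and the last bracket is independent of $\mathbf z_k$. Given $\mathbf s_k$, the pair $(\mathbf y-\mathbf o_k,\{M_j\}_{j\ne k})$ is therefore independent of $(\mathbf w_k,M_k,\mathbf z_k)$. The tower property gives $\mathbb E[\mathbf w_k\mid\mathbf y,M]=\mathbb E[\mathbf m_k\mid\mathbf y,M]$.

Let $\mathbf B_k=\operatorname{Cov}(\boldsymbol\zeta,\mathbf g_k)$ and $\mathbf B_0=\operatorname{Cov}(\boldsymbol\zeta,\mathbf z)$. The Gaussian vector $\boldsymbol\zeta-\sqrt2\sum_k\mathbf B_k\mathbf w_k-\mathbf B_0\mathbf z$ is uncorrelated with $\mathbf z$ and all gradients, so it is independent of $(\mathbf y,M)$. Hence

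$$\mathbb E[\boldsymbol\zeta\mid\mathbf y,M]=\mathbb E\Big[\sqrt2\sum\nolimits_k\mathbf B_k\mathbf m_k+\mathbf B_0\mathbf z\ \Big|\ \mathbf y,M\Big].$$

Next, using $\mathbb E[\mathbf m_k\mathbf o_k^{\mathrm T}]=\mathbb E[\mathbf w_k\mathbf o_k^{\mathrm T}]$ and $\mathbb E[\mathbf w_k\mid\mathbf g_k,M_k]=\mathbf g_k/\sqrt2$, we obtain

$$\boldsymbol\Gamma_k:=\mathbb E[\mathbf m_k\mathbf z^{\mathrm T}]=\frac{\mathbb E[\mathbf m_k\mathbf z_k^{\mathrm T}]}{\sqrt L}=\frac{\mathbb E[\mathbf g_k\mathbf v_k^{\mathrm T}]}{\sqrt2}-\mathbb E[\mathbf m_k\mathbf v_k^{\mathrm T}].$$

Since $\mathbb E[\boldsymbol\zeta\mid\mathbf g_k,M_k]=\mathbf B_k\mathbf g_k$, we also have $\operatorname{Cov}(\boldsymbol\zeta,\mathbf y)=\sum_k\mathbf B_k\mathbb E[\mathbf g_k\mathbf v_k^{\mathrm T}]+\mathbf B_0$. Thus (12) holds with

$$\boldsymbol\Delta=\sqrt2\sum\nolimits_k\mathbf B_k\mathbb E[\mathbf m_k\mathbf v_k^{\mathrm T}],\qquad\mathbf e=\sqrt2\sum\nolimits_k\mathbf B_k(\mathbf m_k-\boldsymbol\Gamma_k\mathbf z).$$

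By construction, $\mathbf e$ is uncorrelated with $\mathbf z$. The bound on $\boldsymbol\Delta$ follows from $\|\mathbf m_k\mathbf v_k^{\mathrm T}\|_*=\|\mathbf m_k\|\|\mathbf v_k\|$, the Cauchy-Schwarz inequality and (13).

To bound $\mathbf e$, let $\boldsymbol\psi_k=\mathbb E[\mathbf m_k\mid\mathbf s,\mathbf z]-\boldsymbol\Gamma_k\mathbf z$. Since $\mathbb E[\mathbf m_k\mid\mathbf s_k]=0$, the Hermite expansion of $\boldsymbol\psi_k$ has no terms of degree zero or one. By Mehler's formula and $2r\le1/L$, passing from $\mathbb E[\mathbf m_k\mid\mathbf s_k,\mathbf z_k]$ to $\mathbb E[\mathbf m_k\mid\mathbf s,\mathbf z]$ multiplies each coefficient of total degree $j$ by at most $L^{-j/2}$. Therefore

$$\mathbb E\|\boldsymbol\psi_k\|^2\le L^{-2}\,\mathbb E\|\mathbf m_k\|^2=\mathbb E\|\mathbf m_k\|^2/K.$$

The $\mathbf m_k$ are independent given $(\mathbf s,\mathbf z)$. Splitting $\mathbf e$ into its conditional mean and the remainder gives

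$$\mathbb E\|\mathbf e\|^2\le2\beta^2\Big(K\sum\nolimits_k\mathbb E\|\boldsymbol\psi_k\|^2+\sum\nolimits_k\mathbb E\|\mathbf m_k\|^2\Big)\le4\beta^2L\mathcal E.\qquad\square$$

### B. Construction of the Linear Design

Set

$$\delta=\theta^{1/4},\qquad\eta=\delta K^{-1/4},\qquad\gamma=\sqrt{G/K}=\delta\eta,\qquad\Omega=(1+\rho)Q.$$

Then $r\le\gamma^2=\theta/\sqrt K$, so Lemma 1 applies.

Fix a code. Subtracting known means, we may assume $\mathbb E\mathbf x_k=0$. Write

$$\mathbf v_k=\mathbf H_k\mathbf x_k=\mathbf A_k\mathbf g_k+\boldsymbol\nu_k,\qquad\mathbf A_k=\mathbb E[\mathbf v_k\mathbf g_k^{\mathrm T}].$$

The residual $\boldsymbol\nu_k$ is uncorrelated with every gradient, because $\mathbb E[\mathbf g_j\mid\mathbf g_k,M_k]=r\mathbf g_k$ for $j\ne k$.

Let $\boldsymbol\Pi_k$ project onto the eigenvectors of $\mathbf A_k^{\mathrm T}\mathbf A_k$ with eigenvalues at most $\eta^2$. Put $\mathbf A_k'=\mathbf A_k\boldsymbol\Pi_k$ and $\mathbf A_k''=\mathbf A_k-\mathbf A_k'$. By (2),

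$$\|\mathbf A_k'\|\le\eta,\qquad\mathbf A_k'\mathbf A_k''^{\mathrm T}=0,\qquad\sum\nolimits_k\|\mathbf A_k''\|_*\le\sum\nolimits_k\frac{\|\mathbf A_k\|_F^2}\eta\le\frac{\rho Q}\eta.\tag{14}$$

Choose $\mathbf F_k=\mathbb E[\mathbf x_k\mathbf g_k^{\mathrm T}]\boldsymbol\Pi_k$ and $\boldsymbol\Sigma_k=\operatorname{Cov}(\mathbf x_k-\mathbf F_k\mathbf g_k)$. The vectors $\mathbf F_k\mathbf g_k$ and $\mathbf x_k-\mathbf F_k\mathbf g_k$ are uncorrelated, so (4) holds. With $\bar{\mathbf A}=\sum_k\mathbf A_k'$ and $\boldsymbol\xi_k=\mathbf A_k''\mathbf g_k+\boldsymbol\nu_k$, this design has $\boldsymbol\lambda=\sum_k\mathbf A_k'\mathbf g_k$ and

$$\mathbf C=(1-r)\sum\nolimits_k\mathbf A_k'\mathbf A_k'^{\mathrm T}+r\bar{\mathbf A}\bar{\mathbf A}^{\mathrm T},\qquad\mathbf C_{\mathcal A}=\mathbf C+\sum\nolimits_{k\in\mathcal A}\operatorname{Cov}(\boldsymbol\xi_k).\tag{15}$$

For $t\ge1$, let $\Psi_t(\mathbf X)=\operatorname{tr}[\mathbf X(t\mathbf I+\mathbf X)^{-1}]$. This is the error of the best linear estimate of $\mathbf z$ from $\mathbf v+\sqrt t\,\mathbf z$ when $\operatorname{Cov}(\mathbf v)=\mathbf X$. By (15), $\mathbf C_{\mathcal A}$ is the sum of two positive semidefinite matrices, one of rank at most $Q$ and one of trace at most $\rho Q$. Weyl's inequalities give

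$$\Psi_t(\mathbf C)\le\Psi_t(\mathbf C_{\mathcal A})\le\Omega.\tag{16}$$

### C. Comparison of Estimation Errors

Fix $\mathcal A\subseteq\mathcal K$, $t\ge1$ and $0<\tau\le1$. With independent standard noises $\mathbf n,\mathbf n'$, define

$$\mathbf y_t=\boldsymbol\lambda+\sum\nolimits_{k\in\mathcal A}\boldsymbol\xi_k+\sqrt t\,\mathbf n,\qquad\mathbf y'=\sum\nolimits_{k\notin\mathcal A}\boldsymbol\xi_k+\sqrt\tau\,\mathbf n'.$$

We claim that, for both $\mathbf u=\mathbf g$ and $\mathbf u=\mathbf n$,

$$\operatorname{mmse}(\mathbf u\mid\boldsymbol\lambda+\sqrt t\,\mathbf n)\le\operatorname{mmse}(\mathbf u\mid\mathbf y_t,\mathbf y',M)+25\,\delta\Omega/\tau.\tag{17}$$

Call the two errors $\ell$ and $m$, respectively. We may assume $m\le\ell$, and $\ell\le\Omega$ holds in both cases by (3) and (16). The stacked vector $\tilde{\mathbf y}=(\mathbf y_t/\sqrt t,\ \mathbf y'/\sqrt\tau)$ has the form required by Lemma 1, with $\mathbf z=(\mathbf n,\mathbf n')$ and $\mathcal E=\rho Q/\tau$.

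Write $\mathbb E[\mathbf u\mid\boldsymbol\lambda+\sqrt t\,\mathbf n]=\mathbf W(\boldsymbol\lambda+\sqrt t\,\mathbf n)$, and let $\boldsymbol\zeta$ be $\mathbf u$ minus this estimate. Since $\mathbf W(\mathbf C+t\mathbf I)\mathbf W^{\mathrm T}\preceq\mathbf I$, we have $\|\mathbf W\|\le1$ and $\sqrt r\,\|\mathbf W\bar{\mathbf A}\|\le1$. Moreover,

$$\operatorname{Cov}(\boldsymbol\zeta,\mathbf g_k)=\mathbf E_k-(1-r)\mathbf W\mathbf A_k',\qquad\mathbf E_k=\operatorname{Cov}(\mathbf u,\mathbf g_k)-r\mathbf W\bar{\mathbf A}.$$

Here $\operatorname{Cov}(\mathbf u,\mathbf g_k)$ is $\gamma\mathbf I$ or zero. Thus $\|\mathbf E_k\|\le2\gamma$, and we can take $\beta=3\eta$.

By (14), $\operatorname{Cov}(\boldsymbol\zeta,\boldsymbol\xi_k)=\operatorname{Cov}(\boldsymbol\zeta,\mathbf g_k)\mathbf A_k''^{\mathrm T}=\mathbf E_k\mathbf A_k''^{\mathrm T}$. Also, $\boldsymbol\zeta$ is uncorrelated with $\boldsymbol\lambda+\sqrt t\,\mathbf n$ and with $\mathbf n'$. Together with Lemma 1, this yields

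$$\|\operatorname{Cov}(\boldsymbol\zeta,\tilde{\mathbf y})\|_*\le\frac{2\delta\rho Q}{\sqrt\tau},\qquad\|\boldsymbol\Delta\|_*\le\frac{3\sqrt2\,\delta\rho Q}\tau,\qquad\mathbb E\|\mathbf e\|^2\le\frac{36\delta^2\rho Q}\tau.$$

Let $\hat{\mathbf u}=\mathbb E[\mathbf u\mid\tilde{\mathbf y},M]$. Its covariance is at most $\mathbf I$, so $\|\mathbb E[\mathbf z\hat{\mathbf u}^{\mathrm T}]\|\le1$. If $\mathbf u=\mathbf g$, then $\mathbb E\|\hat{\mathbf u}\|^2\le\Omega$. If $\mathbf u=\mathbf n$, then $\mathbb E[\hat{\mathbf u}^{\mathrm T}\mathbf e]=\mathbb E[(\hat{\mathbf u}-\mathbf n)^{\mathrm T}\mathbf e]$ and $\mathbb E\|\hat{\mathbf u}-\mathbf n\|^2=m\le\Omega$. In either case $\mathbb E[\hat{\mathbf u}^{\mathrm T}\mathbf e]\le6\delta\Omega/\tau$, and (12) gives

$$\mathbb E[\hat{\mathbf u}^{\mathrm T}\boldsymbol\zeta]\le(2+3\sqrt2+6)\,\delta\Omega/\tau.$$

Finally,

$$\ell=\mathbb E[\mathbf u^{\mathrm T}\boldsymbol\zeta]=\mathbb E[(\mathbf u-\hat{\mathbf u})^{\mathrm T}\boldsymbol\zeta]+\mathbb E[\hat{\mathbf u}^{\mathrm T}\boldsymbol\zeta]\le\frac{m+\ell}2+\mathbb E[\hat{\mathbf u}^{\mathrm T}\boldsymbol\zeta],$$

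which proves (17). Taking $\mathcal A=\mathcal K$, $t=\tau=1$ and $\mathbf u=\mathbf g$, we obtain for the original channel

$$\operatorname{mmse}(\mathbf g\mid\boldsymbol\lambda+\mathbf z)\le\mathbb E\|\mathbf g-\hat{\mathbf g}\|^2+25\delta\Omega.\tag{18}$$

### D. Comparison of Rates

Let $\mathbf V_{\mathcal A}$ be the covariance of $\boldsymbol\lambda+\sum_{k\in\mathcal A}\boldsymbol\xi_k$, and let $\mathbf J=\sum_{k\in\mathcal A}\mathbf A_k''$. The $\boldsymbol\nu_k$ are independent given $\mathbf s$, so (14) and (15) give

$$\mathbf V_{\mathcal A}\preceq(\mathbf C_{\mathcal A}-r\bar{\mathbf A}\bar{\mathbf A}^{\mathrm T})+r(\bar{\mathbf A}+\mathbf J)(\bar{\mathbf A}+\mathbf J)^{\mathrm T}+\mathbf N,$$

where $\mathbf N=\operatorname{Cov}(\sum_{k\in\mathcal A}\mathbb E[\boldsymbol\nu_k\mid\mathbf s])$. The function $\mathbb E[\boldsymbol\nu_k\mid\mathbf g_k]$ has only Hermite terms of degree at least two. Mehler's formula therefore gives $\operatorname{tr}\mathbf N\le Kr^2\rho Q\le\delta\rho Q$. By (14), $\sqrt r\,\|\mathbf J\|_*\le\delta\rho Q$.

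The gradient of $\Psi_t$ is $t(t\mathbf I+\mathbf X)^{-2}$, which lies between $0$ and $\mathbf I$. For $\mathbf X\succeq0$, the gradient of $\mathbf B\mapsto\Psi_t(\mathbf X+\mathbf B\mathbf B^{\mathrm T})$ is $2t(t\mathbf I+\mathbf X+\mathbf B\mathbf B^{\mathrm T})^{-2}\mathbf B$, whose operator norm is at most 2. Hence

$$\operatorname{mmse}(\mathbf n\mid\mathbf y_t)\le\Psi_t(\mathbf V_{\mathcal A})\le\Psi_t(\mathbf C_{\mathcal A})+3\delta\Omega.\tag{19}$$

Let $\mathcal S=(\mathbf y',M_{\mathcal A^c})$ and $i(t)=I(M_{\mathcal A};\mathbf y_t\mid\mathcal S)$. Apply (11) with side information $\mathcal S$ and with $(\mathcal S,M_{\mathcal A})$, and subtract. By (17) and (19),

$$-2t\,i'(t)=\operatorname{mmse}(\mathbf n\mid\mathbf y_t,\mathcal S)-\operatorname{mmse}(\mathbf n\mid\mathbf y_t,\mathbf y',M)\le\Psi_t(\mathbf C_{\mathcal A})-\Psi_t(\mathbf C)+\frac{28\delta\Omega}\tau.$$

The messages $M_{\mathcal A}$ are independent of $(\mathcal S,\mathbf g_1,\dots,\mathbf g_K)$, so revealing the gradients cannot decrease $i(t)$. The signals of the devices in $\mathcal A$ are then conditionally independent, which gives $i(t)\le\rho Q/(2t)$.

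We integrate over $[1,1/\tau]$, using (16) and $\int_1^\infty\Psi_t(\mathbf X)\,dt/t=\ln\det(\mathbf I+\mathbf X)$. This gives

$$i(1)\le Qf(\mathcal A)+\frac{\tau\Omega}2+\frac{14\delta\Omega}\tau\ln\frac1\tau.\tag{20}$$

The sum $\mathbf y_1+\mathbf y'$ is the true channel output with noise variance $1+\tau$. Since $M_{\mathcal A}$ is independent of $\mathcal S$, data processing gives $I(M_{\mathcal A};\mathbf y_1+\mathbf y'\mid M_{\mathcal A^c})\le i(1)$. For the true channel, the noise estimation error is at most $4\Omega$ at every variance $t\ge1$, by (16) and (19) applied to the set $\mathcal K$. By (11), lowering the variance from $1+\tau$ to $1$ adds at most $2\tau\Omega$ to this mutual information. Choosing $\tau=\theta^{1/8}$, we obtain

$$I(M_{\mathcal A};\mathbf y\mid M_{\mathcal A^c})\le Qf(\mathcal A)+\Omega\,\theta^{1/8}\Big(\frac52+\frac74\ln\frac1\theta\Big).\tag{21}$$

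Now take a code far enough along a sequence achieving $(\{R_k\},D)$. Then (18) gives the distortion bound in (6). Let $\epsilon$ be the rate bound in (6). Fano's inequality and (21) give $\sum_{k\in\mathcal A}R_k\le f(\mathcal A)+\epsilon$ for every $\mathcal A$.

The function $f$ is the rank function of a multiple-access polymatroid. By the reduction formula of [15], the largest sum of a vector $0\le R'\le R$ in that polymatroid is

$$\min_{\mathcal A}\Big[f(\mathcal A)+\sum\nolimits_{k\notin\mathcal A}R_k\Big]\ge\sum\nolimits_kR_k-\epsilon.$$

This proves Theorem 1. □

## Appendix B: Proof of Theorem 2

After phase compensation and scaling, $\mathbf H_k=\mathbf I_Q$ and each device has energy $\rho Q/K$. Put $u=\sqrt{(\rho+1/G)D}$ and $u_0=G^{-1/2}$.

*Upper bound for linear designs.* Let $\mathbf A=\operatorname{Cov}(\boldsymbol\lambda,\mathbf g)=\sqrt{G/K}\sum_k\mathbf F_k$, so that $\|\mathbf A\|_F^2\le G\sum_k\|\mathbf F_k\|_F^2$. The vector $\boldsymbol\lambda-\mathbf A\mathbf g$ is independent of $\mathbf g$, and removing it can only improve both bounds in (5).

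Let $a_i$ be the eigenvalues of $\mathbf A\mathbf A^{\mathrm T}$, and let $p_i$ be the diagonal entries of $\sum_k\boldsymbol\Sigma_k$ in the corresponding eigenbasis. Define

$$d_i=\frac1{1+a_i},\qquad q_i=p_i+\frac{1+a_i}G,\qquad u_i=\sqrt{q_id_i}\ge u_0.\tag{22}$$

The averages of $d_i$ and $q_i$ over $i=1,\dots,Q$ are at most $D$ and $\rho+1/G$. By the Cauchy-Schwarz inequality, the average of $u_i$ is at most $u$. Hadamard's and Jensen's inequalities now give

$$f(\mathcal K)\le\frac1{2Q}\sum\nolimits_i\ln(1+p_id_i)=\frac1Q\sum\nolimits_i\varphi_G(u_i)\le\bar\varphi_G(u).\tag{23}$$

This bound holds for every feasible $D$.

*Achievability.* The second derivative of $\varphi_G$ at $x$ has the sign of $1-1/G-x^2$. Thus $\bar\varphi_G$ is a chord on an interval $[u_0,u_G]$, possibly a single point, and equals $\varphi_G$ beyond it.

We have $u_G\le2$. Indeed, the tangent at $2$ lies above the point $(u_0,0)$ exactly when

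$$(5-u_0^2)\ln(5-u_0^2)-4(2-u_0)\ge0.$$

The left side is concave in $u_0\in[0,1]$ and positive at both endpoints.

For large $K$, the hypothesis on $D$ gives $u>u_0$. If $u\ge u_G$, take all $u_i=u$. Otherwise, take $u_i\in\{u_0,u_G\}$ with average approaching $u$ from below. Set $d_i=Du_i/u$ and $q_i=(\rho+1/G)u_i/u$. In the first case $d_i=D\le1$, and in the second $d_i\le2\sqrt{D/\rho}\le1$. Hence (22) defines $a_i,p_i\ge0$.

In dimension $i$, each device sends $\sqrt{a_i/(KG)}\,g_{k,i}$ plus a code symbol of variance $p_i/K$. This meets the power and error constraints and approaches (23). Therefore $R_K^{\mathrm{LS}}(D)=\bar\varphi_G(u)$.

*Passage to the limit.* We have

$$\bar\varphi_G(u)=\max_{0\le\alpha\le1}\alpha\,\varphi_G\big(u_0+(u-u_0)/\alpha\big),$$

where the expression extends continuously by zero at $\alpha=0$. So $\bar\varphi_G(u)$ is jointly continuous in $(1/G,u)$, which proves (8). If $r\sqrt K\to0$, Theorem 1 and (23) give $R_K(D)\le\bar\varphi_G(u+o(1))+o(1)$. Since $R_K(D)\ge R_K^{\mathrm{LS}}(D)$, the limits agree. □

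## Appendix C: Proof of Theorem 3

In both parts $G\to\infty$, so the limits of $R_K^{\mathrm{LS}}$ follow from (9). Also, each entry of $\mathbf g$ has correlation $\sqrt{Kr/G}\to1$ with the corresponding entry of $\mathbf s$. It therefore suffices to estimate $\mathbf s$.

We use the classical Hermite construction of unbiased estimators (see, e.g., [16]). Let $h$ be a product of Hermite polynomials in distinct entries, of total degree $j\ge1$, and let device $k$ send $h(\mathbf g_k)/(Kr^{j/2})$. The total energy is $\mathbb Eh^2/(Kr^j)$. By Mehler's formula, the sum has conditional mean $h(\mathbf s)$ given $\mathbf s$. By conditional independence, its mean square deviation from $h(\mathbf s)$ is at most that energy. Hence, if $Kr^j\to\infty$, every fixed centered polynomial of degree at most $j$ is delivered with vanishing energy and mean square error.

*Part (a).* Group the entries and the channel dimensions in pairs. The first dimension carries $a\Phi$, where

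$$\Phi=s_1(1+s_2/4)$$

and $a$ is a large constant. The second carries only samples, with total power $4-o(1)$. The rate per entry tends to $\frac14\ln5$.

Direct calculation gives

$$\mathbb E[s_1\Phi]=1,\qquad\mathbb E\Phi^2=\tfrac{17}{16},\qquad\operatorname{Cov}(s_2,\Phi^2)=\tfrac12,\qquad\operatorname{Var}(\Phi^2)=\tfrac{97}{32}.$$

Regressing $s_1$ on $\Phi$ and $s_2$ on $\Phi^2$ leaves an average error of

$$1-\tfrac12\left(\tfrac{16}{17}+\tfrac8{97}\right)<0.4882.$$

Clip both estimators at a level high enough that the error stays below $0.489$. They are now bounded and continuous. The first output divided by $a$ tends to $\Phi$ in probability as $K\to\infty$ and then $a\to\infty$. So, for a suitable fixed $a$, the error is below $0.49$ for all large $K$.

*Part (b).* Each dimension carries $as^3$, where $s$ is the corresponding entry of $\mathbf s$, plus a code symbol $x=\pm x_0$ with $x_0=\sqrt{\rho/2}$. The devices take turns sending these symbols, so the power constraints hold for large $K$.

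The channel seen by $x$ is memoryless, and its additive noise converges in law to $as^3+z$. Let $p_a$ be the density of this limit. By lower semicontinuity of mutual information, the limiting rate is at least

$$I_a=\int\chi\big(p_a(y-x_0),p_a(y+x_0)\big)\,dy,\qquad\chi(p,q)=\frac p2\ln\frac{2p}{p+q}+\frac q2\ln\frac{2q}{p+q}.$$

The function $\chi$ is nonnegative, homogeneous of degree one, and zero only when $p=q$. With $\phi$ the standard normal density, the substitution $s=a^{-1/3}v$ gives

$$a^{1/3}p_a(y)\to w(y):=\phi(0)\int\phi(y-v^3)\,dv\qquad(a\to\infty).$$

The function $w$ is continuous, positive and vanishes at infinity, so it is not periodic. Fatou's lemma yields $\liminf_{a\to\infty}a^{1/3}I_a>0$.

After decoding, the BS outputs $\hat s=((y-x)/a)^{1/3}$. The cube root is Hölder continuous. Hence the delivery error has a vanishing effect as $K\to\infty$. A decoding failure, whose probability vanishes, changes each estimate by a bounded amount.

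In the limit, $\hat s^3-s^3=z/a$. Since $\hat s^2+\hat ss+s^2\ge\max\{(\hat s-s)^2/4,\ 3s^2/4\}$, we have

$$|\hat s-s|\le\min\left\{\Big(\frac{4|z|}a\Big)^{1/3},\ \frac{4|z|}{3as^2}\right\}.$$

Use the first bound on $|s|\le a^{-1/3}$ and the second elsewhere. This gives $\mathbb E(\hat s-s)^2\le c_1/a$ for an absolute constant $c_1$. Taking $a=2c_1/D$ meets the error constraint and gives a rate of at least $cD^{1/3}$ for all small $D$. □
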